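\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Procedure}{Procedure}
\newcommand{\R}{\mathbb R}
\newcommand{\CP}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Reduction of linear systems with low-rank switching to an order
logarithmic in the number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced truncation reduces a quadratically stable linear switched system
to order $r$ with an $\mathcal L_2$ error of at most
$2(\sigma_{r+1}+\dots+\sigma_n)$. We show that, for low-rank switching, an
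error far below $\sigma_{r+1}$ costs a number of additional states that is
only logarithmic in the number $D$ of modes. Let $k$ be the number of
inputs and outputs plus the largest rank of $A_q-A_1$, and let $T$ be the
memory length certified by the grammians. In discrete and continuous time,
we construct a stable linear switched system with error at most
$\eps\sigma_{r+1}$ under arbitrary switching. Its order is
$r+O(\eps^{-2}T^6(k+\log D))$, up to powers of $\log(T/\eps)$. If the state
matrix does not switch, $T^6$ becomes $T$. In discrete time and at fixed
small accuracy, this is optimal in the worst case up to powers of $\log T$.
The reduced models are random sketches, and projections cannot replace
them. For heat conduction on a three-dimensional grid with $D$ positions of
a moving source and sensor, order $O(\log^2D)$ attains any fixed accuracy.
At accuracy $1/100$, every stable model obtained by a mode-independent
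Petrov--Galerkin projection has order above $D/2$, and so does every model
whose error bound has a common quadratic certificate.
\end{abstract}

\section{Introduction}

We study how many states are needed to approximate a linear switched system
(LSS)
\begin{equation}\label{lss}
\Sigma:\quad \delta x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad
y(t)=C_{q(t)}x(t),
\end{equation}
uniformly over all switching signals with values in $\{1,\dots,D\}$. Here
$\delta x$ is the derivative or the forward shift of $x$. Petreczky,
Wisniewski and Leth \cite{PWL} proved that balanced truncation to order $r$
satisfies
\begin{equation}\label{tail}
\|Y^\Sigma-Y^{\hat\Sigma}\|\le2(\sigma_{r+1}+\dots+\sigma_n),
\end{equation}
where the $\sigma_i$ are the singular values of a pair of common grammians.
They suspected that the method might be very conservative. Without
switching, no model of order $r$ has an error below the $(r+1)$st Hankel
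singular value. With switching, the situation is different.

\begin{Example}\label{ex}
In discrete time, let $A_q=0$ and $B_q=C_q^\top=e_q\in\R^D$. Then
$y(t+1)=M_{q(t+1),q(t)}u(t)$ with $M=I_D$. Projecting onto $r$ states
replaces $M$ by an idempotent matrix of trace $r$, so the error is at least
$1-r/D$. However, there are unit vectors $b_1,\dots,b_D$ in dimension
$O(\eps^{-2}\log D)$ whose pairwise inner products have modulus at most
$\eps$ \cite{JL}. The LSS with matrices $(0,b_q,b_q^\top)$ has error at most
$\eps$.
\end{Example}

This example has no real dynamics. In general the state mixes many past
inputs, there are $D^T$ switching patterns within a memory length $T$, and
switching in $A_q$ feeds errors back. Moreover, the reduced model must again
have the form \eqref{lss}, so it has no clock and no record of past modes.

\medskip\noindent\textbf{Problem formulation}
\begin{enumerate}
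\item \textbf{Reduction below the singular values.} Does the saving in
Example \ref{ex} persist for systems with dynamics?
\item \textbf{Optimal order.} How does the necessary order depend on the
number of modes and on the memory?
\item \textbf{Limits of existing methods.} Could better grammians, or
another projection, achieve the same saving?
\end{enumerate}
The questions matter for systems with many modes, each of which affects a
small part of the plant. Examples are moving loads and sensors, and networks
in which any one line may fail.

\medskip\noindent\textbf{Contribution of the paper}

Let $k$ be the number of inputs and outputs plus $\max_q\rank(A_q-A_1)$.
\begin{itemize}
\item For a quadratically stable LSS with grammians of memory $T$
(Definition \ref{def:gram}), we attain the error $\eps\sigma_{r+1}$ with
$r+O(\eps^{-2}T^6(k+\log D))$ states, up to powers of $\log(T/\eps)$. No
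decay of the singular values is required. If $A_q$ is constant, $T^6$
becomes $T$ (Theorem \ref{main}).
\item For continuous-time systems with symmetric, negative definite and
mutually comparable $A_q$, we give a structure-preserving version. Its order
is logarithmic in $D$ and nearly logarithmic in the stiffness (Theorem
\ref{sym}).
\item On a heat conduction problem, mode-independent projections and common
quadratic error certificates need order proportional to $D$, although order
$O(\log^2D)$ suffices at fixed accuracy (Theorem \ref{heat}).
\item In discrete time, order proportional to $T(k+\log D)$ is necessary in
the worst case, even for constant $A_q$ (Theorem \ref{lower}). Without a
bound on $k$, no bound logarithmic in $D$ holds (Proposition \ref{rank}).
\end{itemize}
We do not claim that the exponent $6$ is optimal. The constants are not
optimized, and the bounds are informative for large $D$ and moderate
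accuracy.

\medskip\noindent\textbf{Related work}
Balancing with common grammians goes back to \cite{WGG,SW} and was analyzed
in \cite{PWL}. Other grammians were proposed in \cite{Gosea,Duff}. The
closest work on switched systems is that of Schulze and Unger \cite{SU} on
low-rank switching. The static principle behind Example \ref{ex} is well
known \cite{JL,SS}, and our main probabilistic tool is due to Krahmer,
Mendelson and Rauhut \cite{KMR}. A detailed comparison is given in
\S\ref{sec:rel}.

\medskip\noindent\textbf{Outline:}
In \S\ref{sec:sys} and \S\ref{sec:gram} we fix the definitions. The main
theorem is in \S\ref{sec:main}, its symmetric version in \S\ref{sec:sym},
and the lower bounds in \S\ref{sec:low}. The lemmas are proved in the
appendix.

\medskip\noindent\textbf{Notation:}
We write $|x|$ for the Euclidean norm and $|x|_X^2=x^\top Xx$. The symbol
$\|\cdot\|$ denotes the spectral norm of a matrix, or the $L_2$ or $l_2$ norm
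of a signal. The Frobenius and nuclear norms are $\|\cdot\|_F$ and
$\|\cdot\|_*$. The letter $c$ denotes positive absolute constants, which may
change from line to line.

\section{Linear switched systems}\label{sec:sys}

\begin{Definition}[Linear switched systems]
An LSS $\Sigma$ of order $\dim\Sigma=n$ is a family of real matrices
$(A_q,B_q,C_q)$, $q=1,\dots,D$, of sizes $n\times n$, $n\times m$ and
$p\times n$. Its input-output map $Y^\Sigma$ sends $(u,q)$ to the output of
\eqref{lss} with $x(0)=0$. Its norm is
\[
\|Y^\Sigma\|=\sup_q\sup_{\|u\|\le1}\|Y^\Sigma(u,q)\|.
\]
We call $\Sigma$ \emph{stable} if its transition matrices decay
exponentially, uniformly over all switching signals. It is
\emph{quadratically stable} if the $A_q$ have a common strict quadratic
Lyapunov function.
\end{Definition}

Switching signals are external and arbitrary. In continuous time they have
finitely many jumps on bounded intervals. A reduced model always has the
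same modes, inputs and outputs as the original.

\begin{Definition}[Switching rank]
The switching rank of $\Sigma$ is $k=m+p+\max_q\rank(A_q-A_1)$.
\end{Definition}

The ranges of the matrices $B_q$, $C_q^\top$ and $A_q-A_1$ may be unrelated
for different $q$. Together they may span the whole state space.

\section{Grammians, memory and quadratic certificates}\label{sec:gram}

For a continuous-time LSS and $h>0$, the \emph{Euler system} $\Sigma^h$ is
the discrete-time LSS $(I+hA_q,\sqrt hB_q,\sqrt hC_q)$. It has the same
switching rank as $\Sigma$.

\begin{Definition}[Grammians and memory]\label{def:gram}
In discrete time, consider $\CP,\Q>0$ such that for all $q$
\begin{equation}\label{gram}
\rho^{-2}A_q\CP A_q^\top+B_qB_q^\top\le\CP,\qquad
\rho^{-2}A_q^\top\Q A_q+C_q^\top C_q\le\Q .
\end{equation}
For $\rho=1$ these are the \emph{grammians} of \cite{PWL}. If \eqref{gram}
holds with $0<\rho<1$, we say that they have \emph{memory} $T=1/(1-\rho)$.

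In continuous time, grammians are matrices $\CP,\Q>0$ with
$A_q\CP+\CP A_q^\top+B_qB_q^\top\le0$ and
$A_q^\top\Q+\Q A_q+C_q^\top C_q\le0$ for all $q$. They have memory $T$ if
they are grammians of memory $T$ for some Euler system $\Sigma^h$.

The \emph{singular values} $\sigma_1\ge\dots\ge\sigma_n$ are the square roots
of the eigenvalues of $\CP\Q$.
\end{Definition}

Every quadratically stable LSS has grammians that satisfy the inequalities
strictly \cite[Lemma 1]{PWL}. Every such pair has finite memory: take $h$
small and then $\rho$ close to $1$. In continuous time, $T$ counts Euler
steps, so it grows with the stiffness.

\begin{Definition}[Quadratic certificate]
A quadratic certificate of level $\gamma$ for $\Sigma$ is a matrix $X>0$ such
that for all $q,x,u$
\begin{align*}
|A_qx+B_qu|_X^2-|x|_X^2+|C_qx|^2&\le\gamma^2|u|^2&&\text{(disc.)},\\
2x^\top X(A_qx+B_qu)+|C_qx|^2&\le\gamma^2|u|^2&&\text{(cont.)}.
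\end{align*}
\end{Definition}

This is the usual LMI test for $\|Y^\Sigma\|\le\gamma$. The next lemma
reduces continuous time to discrete time without using such a certificate.

\begin{Lemma}\label{euler}
For every continuous-time LSS and every $h>0$,
$\|Y^\Sigma\|\le\|Y^{\Sigma^h}\|$. If $\Sigma^h$ is stable, so is $\Sigma$.
\end{Lemma}

\section{Model reduction by sketching}\label{sec:main}

\begin{Theorem}[Error bound]\label{main}
Let $\Sigma$ be a discrete- or continuous-time LSS with $D$ modes and
switching rank $k$. Suppose it has grammians of memory $T$ with singular
values $\sigma_1\ge\dots\ge\sigma_n$. For every $0\le r<n$ and $0<\eps<1$
there is a stable LSS $\hat\Sigma$ with
\begin{equation}\label{bound}
\|Y^\Sigma-Y^{\hat\Sigma}\|\le\eps\,\sigma_{r+1},\qquad
\dim\hat\Sigma\le r+c\,\frac{T^a(k+\log D)}{\eps^2}\log^7\frac{8T}{\eps},
\end{equation}
where $a=6$. If $A_1=\dots=A_D$, one can take $a=1$, and the state matrix of
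$\hat\Sigma$ is then also independent of the mode.
\end{Theorem}

\subsection{Constant state matrix}

Let time be discrete, let $A_q=A$, and write $\sigma=\sigma_{r+1}$. Put
\[
R=(\CP-\rho^{-2}A\CP A^\top)^{1/2},\quad
O=(\Q-\rho^{-2}A^\top\Q A)^{1/2},\quad
\Theta_\tau=O(A/\rho)^\tau R .
\]
By \eqref{gram}, $B_qB_q^\top\le R^2$ and $C_q^\top C_q\le O^2$. Hence
$B_q=R\beta_q$ and $C_q=\alpha_q^\top O$ with
$\|\alpha_q\|,\|\beta_q\|\le1$, and
\begin{equation}\label{markov}
C_qA^\tau B_{q'}=\rho^\tau\alpha_q^\top\Theta_\tau\beta_{q'} .
\end{equation}
Telescoping gives $\sum_{\tau\ge0}(A/\rho)^\tau R^2(A^\top/\rho)^\tau\le\CP$,
and similarly for $O$ and $\Q$. Therefore the $i$th singular value of the
Hankel operator $(\Theta_{\tau+\tau'})_{\tau,\tau'\ge0}$ is at most
$\sigma_i$. In particular $\Theta$ is square summable, so its minimal
realization is stable.

We use the Adamyan--Arov--Krein theorem in the real, matrix-valued form of
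Glover \cite{Glover}, transferred to discrete time by the bilinear map. It
provides a real stable system $(A',B',C')$ of order at most $r$ and a real
summable sequence $(f_\tau)_{\tau\in\mathbb Z}$ with
\begin{equation}\label{aak}
\Theta_\tau=C'A'^{\,\tau}B'+f_\tau\quad(\tau\ge0),\qquad
\sup_\omega\Big\|\sum_{\tau\in\mathbb Z}f_\tau e^{-i\omega\tau}\Big\|\le\sigma .
\end{equation}
We expand the remainder $f$ in equally spaced poles and sketch each residue
independently.

\begin{Procedure}[Sketched reduction]\label{proc}\leavevmode
\begin{enumerate}
\item Let $L=\lceil T\log(8T/\eps)\rceil$. Let $N=2^\nu$ be the least power
of two with $N\ge4L$, and let $\omega_j=2\pi j/N$ for $0\le j<N$.
\item With $\chi_\tau=2(1-|\tau|/(2L))_+-(1-|\tau|/L)_+$, compute
$\Phi_j=\sum_\tau\chi_\tau f_\tau e^{-i\omega_j\tau}$.
\item Draw $S_0,\dots,S_{N-1}\in\R^{s\times n}$ with independent centered
Gaussian entries of variance $1/s$.
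\item Return the LSS with states $x'$ and $z_j\in\mathbb C^s$ given by
\begin{align*}
x'(t+1)&=\rho A'x'(t)+B'\beta_{q(t)}u(t),\\
z_j(t+1)&=\rho e^{i\omega_j}z_j(t)+S_j\beta_{q(t)}u(t),\\
\hat y(t)&=\alpha_{q(t)}^\top\Big(C'x'(t)+\frac1N\re\sum_j\Phi_jS_j^\top z_j(t)\Big).
\end{align*}
\end{enumerate}
\end{Procedure}

The result is a real LSS of order at most $r+2Ns$ with a constant stable
state matrix. The point is that $s$ need only be polylogarithmic in $N$,
although a window of length $N$ carries $D^N$ switching patterns.

For a family $\beta=(\beta_q)$, let $\mathcal F(\beta)\subset(\mathbb C^n)^N$
be the set of all vectors
\[
\hat b=\Big(N^{-1/2}\sum_{t=0}^{N-1}e^{-i\omega_jt}\beta_{q_t}u_t\Big)_{j},
\qquad q_t\in\{1,\dots,D\},\quad \sum_t|u_t|^2\le1,
\]
with real $u_t$. Define $\mathcal F(\alpha)$ in the same way.

\begin{Lemma}\label{sketch}
Let $\alpha_q,\beta_q$ be real contractions with at most $k$ columns, and let
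$\Psi_j\in\mathbb C^{n\times n}$ be fixed contractions. Let $N\ge4$,
$0<\eta<1$ and $s\ge c\,\eta^{-2}(k+\log(ND))\log^3N$. With probability at
least $9/10$,
\[
\Big|\re\sum_j\hat a_j^*\Psi_j(S_j^\top S_j-I)\hat b_j\Big|\le\eta
\quad\text{for all }\hat a\in\mathcal F(\alpha),\ \hat b\in\mathcal F(\beta).
\]
\end{Lemma}

\begin{Proposition}\label{const}
For $s=\lceil c\,\eps^{-2}(k+\log(ND))\log^5N\rceil$, the LSS returned by
Procedure \ref{proc} satisfies \eqref{bound} with $a=1$, with probability at
least $9/10$.
\end{Proposition}

\begin{proof}
The order bound follows from $N\le16T\log(8T/\eps)$.

Each triangular window in $\chi$ corresponds to a Fej\'er kernel, so
\eqref{aak} gives $\|\Phi_j\|\le3\sigma$. Put
\[
g_\tau=\frac1N\sum_je^{i\omega_j\tau}\Phi_j
=\sum_{l\in\mathbb Z}\chi_{\tau+lN}f_{\tau+lN},\qquad
E_\tau=\frac1N\re\sum_je^{i\omega_j\tau}\Phi_j(S_j^\top S_j-I).
\]
By \eqref{markov} and \eqref{aak}, the coefficient of $u(t')$ in
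$\hat y(t+1)-y(t+1)$ is
\[
\rho^\tau\alpha_{q(t+1)}^\top(g_\tau-f_\tau+E_\tau)\beta_{q(t')},
\qquad\tau=t-t'\ge0 .
\]
We have $\chi_\tau=1$ for $|\tau|\le L$ and $\chi_\tau=0$ for $|\tau|\ge2L$.
Thus $g_\tau=f_\tau$ for $0\le\tau\le L$, and $\|g_\tau-f_\tau\|\le4\sigma$
for all $\tau$. By Young's inequality, the terms $g_\tau-f_\tau$ contribute
at most $4\sigma T\rho^L\le\eps\sigma/2$ to the error.

For the terms $E_\tau$, apply Lemma \ref{sketch} with
$\Psi_j=\Phi_j/(3\sigma)$ and $\eta=\eps/(6(\nu+3))$. Fix a switching signal
and integer intervals $I,J$ of length at most $N$. For unit signals $v$ on
$I$ and $u$ on $J$, set $a(t)=\alpha_{q(t+1)}v(t)$ and
$b(t')=\beta_{q(t')}u(t')$. Both intervals inject into $\mathbb Z/N\mathbb Z$,
so the normalized Fourier transforms satisfy $\hat a\in\mathcal F(\alpha)$
and $\hat b\in\mathcal F(\beta)$. Moreover,
\[
\sum_{t\in I,\,t'\in J}a(t)^\top E_{t-t'}b(t')
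=\re\sum_j\hat a_j^*\Phi_j(S_j^\top S_j-I)\hat b_j .
\]
So the block $I\times J$ of the kernel
$\alpha_{q(t+1)}^\top E_{t-t'}\beta_{q(t')}$ has norm at most $3\sigma\eta$.
Suppose $d=\min I-\max J\ge0$. Since
$\rho^{t-t'}=\rho^{t-\min I}\rho^d\rho^{\max J-t'}$, the block with the
weights $\rho^{t-t'}$ has norm at most $3\sigma\eta\rho^d$.

Partition $\{(t,t'):t\ge t'\ge0\}$ into the following families of blocks:
\begin{itemize}
\item the diagonal entries;
\item for each $i=1,\dots,\nu$, the blocks (right half)$\times$(left half) of
the dyadic intervals of length $2^i$;
\item for each $l\ge1$, the blocks $I_{j+l}\times I_j$ with
$I_j=[jN,(j+1)N)$, for which $d\ge(l-1)N$.
\end{itemize}
Blocks of one family share no rows and no columns, so the norm of a family is
the supremum of the norms of its blocks. As $\rho^N\le1/2$, the total is at
most $3\sigma\eta(1+\nu+2)=\eps\sigma/2$. This holds for all switching
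signals simultaneously.
\end{proof}

\subsection{Switching state matrix}

In general we first truncate, and then sketch the truncation error. Both of
the following lemmas are in discrete time.

\begin{Lemma}\label{trunc}
Let $\Sigma$ have switching rank $k$ and satisfy \eqref{gram} with
$T=1/(1-\rho)<\infty$. Its balanced truncation $\Sigma_r$ of order $r<n$ is
quadratically stable. The map $Y^\Sigma-Y^{\Sigma_r}$ has a realization
$(\mathcal A_q,\mathcal B_q,\mathcal C_q)$ of switching rank at most $2k$
such that for all $q,\xi,u$
\[
|\rho^{-1/2}\mathcal A_q\xi+\mathcal B_qu|^2+|\mathcal C_q\xi|^2
\le|\xi|^2+T\sigma_{r+1}^2|u|^2 .
\]
\end{Lemma}

\begin{Lemma}\label{loop}
Let $\Sigma$ have switching rank $k$, let $0<\rho<1$ and $T=1/(1-\rho)$, and
suppose that for all $q,x,u$
\begin{equation}\label{contr}
|\rho^{-1}A_qx+B_qu|^2+|C_qx|^2\le|x|^2+|u|^2 .
\end{equation}
For $0<\eps<1$ there is a stable LSS $\hat\Sigma$ with
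$\|Y^\Sigma-Y^{\hat\Sigma}\|\le\eps$ and order at most
$c\,\eps^{-2}T^5(k+\log D)\log^7(8T/\eps)$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{main}]
In discrete time, the case $a=1$ is Proposition \ref{const}. In general, take
the realization of Lemma \ref{trunc} and divide $\mathcal B_q$ by
$\sqrt T\sigma_{r+1}$. It then satisfies \eqref{contr} with $\sqrt\rho$ in
place of $\rho$, and $1/(1-\sqrt\rho)\le2T$. Apply Lemma \ref{loop} with
accuracy $\eps/\sqrt T$, undo the scaling, and connect the result in parallel
with $\Sigma_r$. This gives \eqref{bound} with $a=6$.

In continuous time, reduce the Euler system of Definition \ref{def:gram}. The
result equals $\hat\Sigma^h$ for a unique continuous-time LSS $\hat\Sigma$.
Apply Lemma \ref{euler} to $\hat\Sigma$ for stability, and to the parallel
difference of $\Sigma$ and $\hat\Sigma$ for the error bound.
\end{proof}

\begin{Remark}[Quadratic stability]
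For constant $A_q$ the reduced model is quadratically stable. In general this
can be arranged at the cost of a further factor $cT\log(8T/\eps)$ in the
number of additional states. Multiply the lag-$\tau$ Markov parameters of the
model in Lemma \ref{loop} by $\chi_\tau$. The result is realized by $2L$
copies of the state, one for each lag. Its state matrices are strictly block
triangular, so a block diagonal scaling makes them strict contractions.
Multiplication by $\chi_\tau$ is an integral of conjugations by modulations
against a kernel of $L_1$ norm at most $3$. The error in Lemma \ref{loop}
therefore becomes at most $3\eps+T\rho^L\le4\eps$. Finally, a common quadratic
Lyapunov function of $\hat\Sigma^h$ is also one of $\hat\Sigma$.
\end{Remark}

\section{Symmetric systems}\label{sec:sym}

Thermal and RC networks are stiff, so their memory $T$ is large. For such
systems the polynomial dependence on $T$ can be avoided.

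\begin{Theorem}\label{sym}
Let $\Sigma$ be a continuous-time LSS with $D$ modes, switching rank $k$ and
$A_q=-K_q$, where $K_q=K_q^\top>0$. Let $K=K_1$ have condition number
$\kappa$, and assume $\mu^{-1}K\le K_q\le\mu K$ for all $q$. For $0<\eps<1$
put
\[
\gamma=\max_q\|C_qK^{-1/2}\|\,\max_q\|K^{-1/2}B_q\|,\quad
\eta=\frac{\eps}{16\mu^4},\quad
J=1+\Big\lfloor\frac{\log\kappa}{\eta}\Big\rfloor .
\]
There is an LSS $\hat\Sigma$ with symmetric negative definite $\hat A_q$ and
\[
\|Y^\Sigma-Y^{\hat\Sigma}\|\le\eps\gamma,\qquad
\dim\hat\Sigma\le c\,\eta^{-2}J\,(k+\log(DJ)).
\]
If $C_q=B_q^\top$ for all $q$, then $\hat C_q=\hat B_q^\top$ and
$\gamma\le\mu\|Y^\Sigma\|$.
\end{Theorem}

\begin{proof}
Choose $V_q$ with $\min(k,n)$ orthonormal columns whose range contains those
of $K^{-1/2}B_q$, $K^{-1/2}C_q^\top$ and $K^{-1/2}(K_q-K)$. Then
\begin{equation}\label{form}
K_q=K^{1/2}(I+V_qW_qV_q^\top)K^{1/2},\quad
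B_q=K^{1/2}V_qb_q,\quad C_q=c_qV_q^\top K^{1/2},
\end{equation}
where $W_q$ is symmetric, $\mu^{-1}I\le I+W_q\le\mu I$, and
$\max\|b_q\|\max\|c_q\|=\gamma$. With $\xi=K^{1/2}x$, the system reads
\[
K^{-1}\dot\xi=-\xi+V_qw,\quad z=V_q^\top\xi,\qquad
w=f-W_qz,\quad f=b_qu,\quad y=c_qz .
\]

Let $\lambda_j=\lambda_{\min}(K)e^{j\eta}$. For $0\le j<J$, let $\Pi_j$ be the
spectral projector of $K$ for $[\lambda_j,\lambda_{j+1})$. Choose
$S_j\in\R^{s\times n}$ such that for all $j,q,q'$
\begin{equation}\label{embed}
|x^\top(S_j^\top S_j-I)x'|\le\eta|x||x'|
\quad\text{for }x,x'\in\operatorname{Im}[\Pi_jV_q,\ \Pi_jV_{q'}].
\end{equation}
Gaussian matrices with $s=\lceil c\,\eta^{-2}(k+\log(DJ))\rceil$ do this with
positive probability, by the standard singular value estimate
\cite[Theorem 4.6.1]{Ver} and a union bound over the $JD^2$ subspaces. Let
$\hat K=\diag(\lambda_jI_s)$, and let $\hat V_q$ be the column of the blocks
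$S_j\Pi_jV_q$. Define $\hat\Sigma$ by substituting $\hat K,\hat V_q$ for
$K,V_q$ in \eqref{form}. By \eqref{embed}, $\|\hat V_q\|^2\le1+\eta$. Hence
\[
I+\hat V_qW_q\hat V_q^\top\ge\big(1-(1+\eta)(1-\mu^{-1})\big)I\ge(2\mu)^{-1}I,
\]
and $\hat A_q<0$.

Fix a switching signal, and let $G,\hat G$ be the open-loop maps $w\mapsto z$
of the two systems. Rounding an eigenvalue
$\lambda\in[\lambda_j,\lambda_{j+1})$ down to $\lambda_j$ changes
$\lambda/(i\omega+\lambda)$ by at most
$(\lambda-\lambda_j)/(\lambda+\lambda_j)\le\eta$. So rounding all eigenvalues
changes $G$ by at most $\eta$. Inserting the sketches then changes
$\langle v,Gw\rangle$ by at most
\[
\eta\sum_j\iint_{t'<t}\lambda_je^{-\lambda_j(t-t')}
|\Pi_jV_{q(t)}v(t)|\,|\Pi_jV_{q(t')}w(t')|\,dt'dt\le\eta\|v\|\|w\|,
\]
by \eqref{embed}, Young's inequality and Cauchy--Schwarz in $j$. Thus
$\|G-\hat G\|\le2\eta$.

In closed loop,
$\frac12\frac d{dt}|\xi|_{K^{-1}}^2\le-\mu^{-1}|\xi|^2+|\xi||f|$, which gives
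$\|z\|\le\mu\|f\|$ for every $f$. In the same way
$\|\hat z\|\le2\mu(1+\eta)\|f\|\le3\mu\|f\|$, and so
$\|\hat w\|\le4\mu^2\|f\|$. Put $d=(\hat G-G)\hat w$. Since
$\hat w=(f-W_qd)-W_qG\hat w$, the signal $G\hat w$ is the closed-loop response
of the original system to $f-W_qd$. Therefore
\[
\|\hat z-z\|\le(1+\mu^2)\|d\|\le16\eta\mu^4\|f\|=\eps\|f\|,
\]
which is the error bound. If $C_q=B_q^\top$, then $c_q=b_q^\top$, and constant
switching gives
$\gamma\le\mu\max_q\|B_q^\top K_q^{-1}B_q\|\le\mu\|Y^\Sigma\|$.
\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Projections and quadratic certificates}

A \emph{Petrov--Galerkin model} of order $r$ is an LSS
$(W^\top A_qV,W^\top B_q,C_qV)$, where $V,W$ do not depend on $q$ and
$W^\top V=I_r$. The balanced truncation of \cite{PWL} has this form for every
choice of grammians.

Let $K$ be the Dirichlet Laplacian of a three-dimensional cubic grid with $D$
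nodes, that is, $6I$ minus the adjacency matrix. The continuous-time LSS with
$A_q=-K$ and $B_q=C_q^\top=e_q$ describes a heat source and a thermometer that
move together over the grid.

\begin{Theorem}\label{heat}
Let $\Sigma$ be this system, $0<\eps<1$ and $0\le r<D$.
\begin{enumerate}
\item Some quadratically stable LSS of order at most
$c\,\eps^{-3}\log^2(2D/\eps)$ has error at most $\eps$.
\item Every stable Petrov--Galerkin model of order $r$ has error at least
$(1-r/D)/24$.
\item All grammians of all realizations of $Y^\Sigma$ have
$\sigma_{r+1}\ge(1-r/D)/31$. If $\hat\Sigma$ is any LSS of order $r$, every
quadratic certificate for any realization of $Y^\Sigma-Y^{\hat\Sigma}$ has
level at least $(1-r/D)/31$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\textbf{Part 1.} The spectrum of $K$ lies in $[cD^{-2/3},12]$. The number
$6(K^{-1})_{qq}$ is at most the expected number of visits of the simple random
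walk on $\mathbb Z^3$ to its starting point, which is below $2$. Apply
Theorem \ref{sym} with $\mu=1$, $k=2$ and $\gamma<1$.

\textbf{Part 2.} Let
$E(\lambda)=(\lambda I+K)^{-1}-V(\lambda I+W^\top KV)^{-1}W^\top$. Then
$\tr(KE(0))=D-r$. Since $\sum_{q,q'}|K_{qq'}|\le12D$, some entry satisfies
$|E_{q'q}(0)|\ge(1-r/D)/12$. If $q=q'$, keep this mode constant. Otherwise,
alternate between $q$ and $q'$ with equal durations. Given continuous
compactly supported $\bar u,\bar v$, apply the input $\sqrt2\,\bar u$ only in
mode $q$, and test the error against $\sqrt2\,\bar v$ only in mode $q'$. As the
period tends to zero, the norms of these signals tend to $\|\bar u\|$ and
$\|\bar v\|$. The pairing tends to $\frac12\langle\bar v,E_{q'q}\bar u\rangle$.
So the error is at least $\frac12\|E_{q'q}\|_{H_\infty}\ge(1-r/D)/24$.

\textbf{Part 3.} Let $t_0=1/12$. For any LSS, let $x_q$ be the state reached
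in mode $q$ with the input $t_0^{-1/2}$ on $[0,t_0]$. Let $o_{q'}^\top x$ be
the integral over $[0,t_0]$ of $t_0^{-1/2}$ times the free output from $x$ in
mode $q'$. The $D\times D$ matrix $(o_{q'}^\top x_q)$ depends only on the
input-output map, and does so linearly. Its rank is at most the order. For
$Y^\Sigma$ it equals
\[
M=t_0^{-1}\Big(\int_0^{t_0}e^{-Kt}dt\Big)^2
\ge\frac{(1-e^{-1})^2}{12}I\ge\frac1{31}I .
\]
Hence $\|M-M'\|_*\ge(D-r)/31$ whenever $\rank M'\le r$.

Given a realization with grammians, choose coordinates with
$\CP=\Q=\Lambda=\diag(\sigma_i)$. Integrating the grammian inequalities gives
$|x_q|_{\Lambda^{-1}}\le1$ and $|o_q|_{\Lambda^{-1}}\le1$. Let $M'$ be the
contribution of the first $r$ coordinates to $M$. From
$\|UV\|_*\le\|U\|_F\|V\|_F$ we get $\|M-M'\|_*\le D\sigma_{r+1}$.

Similarly, a certificate $X$ of level $\gamma$ for the error gives
$|x_q|_X\le\gamma$ and $|o_q|_{X^{-1}}\le1$ in that realization. Thus
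$\|M-\hat M\|_*\le D\gamma$, where $\hat M$ is the matrix of $\hat\Sigma$ and
has rank at most $r$.
\end{proof}

\subsection{Arbitrary reduced models}

In discrete time, let $\Sigma_{L,m}$ have states
$x_1,\dots,x_L\in\R^D\otimes\R^m$ and equations
\[
x_1(t+1)=e_{q(t)}\otimes u(t),\quad x_{i+1}(t+1)=x_i(t),\quad
y(t)=(e_{q(t)}^\top\otimes I_m)x_L(t).
\]
Its output is $u(t-L)$ if $q(t)=q(t-L)$, and zero otherwise. The state matrix
is constant and $k=2m$. With $\rho=L/(L+1)$, the matrices
$\CP=\diag(\rho^{-2(i-1)}I)$ and $\Q=\diag(\rho^{-2(L-i)}I)$ are grammians of
memory $T=L+1$. All their singular values equal $\rho^{1-L}\in[1,e]$.

\begin{Theorem}\label{lower}
Let $0<\eps\le1/10$. If an LSS of order $r$ approximates $\Sigma_{L,m}$ with
error at most $\eps$, then
\[
r\ge cLm\min(D,\eps^{-2})\qquad\text{and}\qquad r\ge cL\log D .
\]
If $D\ge\eps^{-2}$, then also $r\ge c\,\eps^{-2}\log D/\log(1/\eps)$.
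\end{Theorem}

Thus the factor $T(k+\log D)$ in the case $a=1$ of Theorem \ref{main} cannot
be improved, and neither can the exponent of $\eps$.

\begin{proof}
Apply a word $w$ of $L$ modes followed by a word $w'$ of $L$ modes. Consider
the map from the first $L$ inputs to the next $L$ outputs. For $\Sigma_{L,m}$
it is $H_{w'w}=\diag(\mathbf 1[w_i=w_i'])\otimes I_m$. For the reduced model
it factors through the state as $O_{w'}R_w$, and
$\|O_{w'}R_w-H_{w'w}\|\le\eps$.

The constant words give a block matrix $M$ of size $DLm$ and rank at most $r$.
It has $\tr M\ge(1-\eps)DLm$ and $\|M\|_F^2\le DLm((1+\eps)^2+D\eps^2)$. The
inequality $r\ge(\tr M)^2/\|M\|_F^2$ gives the first bound.

The second bound follows from the first if $D<4$. If $D\ge4$, at most
$2^LD^{L/4}\le D^{3L/4}$ words differ from a given word in fewer than $L/4$
places. Greedy selection gives a set $\mathcal W$ of at least $D^{L/4}$ words
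with pairwise Hamming distances at least $L/4$. For the unit vector
$\theta=L^{-1/2}(1,\dots,1)^\top\otimes e_1$, the number
$\theta^\top H_{w'w}\theta$ is the fraction of places where $w$ and $w'$ agree.
The vectors $(\theta^\top O_{w'}R_w\theta)_{w'\in\mathcal W}$, for
$w\in\mathcal W$, lie in a space of dimension at most $r$. In the maximum norm
they have length at most $1.1$ and mutual distances at least $0.05$. Comparing
volumes gives $|\mathcal W|\le45^r$.

Finally, for constant words the numbers $\theta^\top O_{w'}R_w\theta$ form a
$D\times D$ matrix with diagonal entries at least $1/2$ and all other entries
of modulus at most $\eps$. By Alon's theorem \cite{Alon}, such a matrix has
rank at least $c\,\eps^{-2}\log D/\log(1/\eps)$ when $D^{-1/2}\le\eps<1/4$.
\end{proof}

\begin{Proposition}[The switching rank cannot be dropped]\label{rank}
Let $D$ be a power of two. There is a discrete-time LSS with $D$ modes,
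$m=p=1$, and grammians of memory $2$ whose singular values all equal $2$, such
that error $\eps<1$ requires order at least $\sqrt{(1-\eps^2)D}$.
\end{Proposition}

\begin{proof}
Let $H$ be a $D\times D$ Hadamard matrix. With $x_1,x_2\in\R^D$, take
$\delta x_1=e_qu$, $\delta x_2=\diag(H_{q1},\dots,H_{qD})x_1$ and
$y=e_q^\top x_2$. The grammians are $\diag(I,4I)$ and $\diag(4I,I)$. We have
$C_jA_iB_j=H_{ij}$. For a model of order $r$, the matrix
$\hat H_{ij}=\tr(\hat A_i\hat B_j\hat C_j)$ has rank at most $r^2$. If the
error is at most $\eps$, then $|\hat H_{ij}-H_{ij}|\le\eps$. All singular
values of $H$ equal $\sqrt D$, so
$D(D-r^2)\le\|H-\hat H\|_F^2\le\eps^2D^2$.
\end{proof}

\section{Relationship with other work}\label{sec:rel}

The bound \eqref{tail} is useful only if the singular values decay. Theorem
\ref{heat} shows that they may fail to decay, for every choice of grammians
and of realization, even though the system is highly reducible. Its second
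part covers every stable model produced by a mode-independent projection,
including the method of \cite{Duff}. Models with mode-dependent projections
and reset maps, as in \cite{Gosea}, are not of the form \eqref{lss}, and our
lower bounds are not stated for them.

Schulze and Unger \cite{SU} write a system with low-rank switching as a
time-invariant envelope system under switched feedback. They reduce the
envelope and bound the error under a small-gain condition. We use the same
feedback representation in Lemma \ref{loop} and Theorem \ref{sym}. The
envelope has $Dm+\sum_q\rank(A_q-A_1)$ inputs, and they point out that standard
methods ignore the restricted form of the signals it receives. Lemma
\ref{sketch} exploits this restriction: only one mode is active at a time.
Our error bounds need no small-gain condition.

That a matrix of bounded factorization norm has an entrywise approximation of
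logarithmic rank is a known consequence of the Johnson--Lindenstrauss lemma
\cite{JL,SS}. Spielman and Srivastava \cite{Spi} sketch effective resistances,
which is a static counterpart of Theorem \ref{sym}. Budzinskiy \cite{Bud}
extends entrywise approximation to tensor trains, and so to Markov parameters
of one fixed length. His bound involves products of Frobenius norms and a
constant that grows superexponentially with the length. It does not give a
time-invariant model or an induced-norm error bound.

The proof of Lemma \ref{sketch} follows the analysis of random circulant
matrices in \cite{KMR}. Its two covering estimates, by Maurey's method and by
volume, are combined as in \cite{RV}. The proof of Lemma \ref{euler} uses
uniformization, a classical device for Markov chains \cite{Jensen}.

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{euler}]
Fix a switching signal and put $G_q=I+hA_q$. The Peano--Baker series for
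$A_q=(G_q-I)/h$ gives the transition matrix
\[
U(t,t')=e^{-(t-t')/h}\sum_{j\ge0}h^{-j}
\int_{t'<s_1<\dots<s_j<t}G_{q(s_j)}\cdots G_{q(s_1)}\,ds .
\]
Let $t_0<t_1<\cdots$ be a Poisson process of rate $1/h$ on $[0,\infty)$. The
formula says that $U(t,t')$ is the expected ordered product of the $G_{q(t_i)}$
over $t_i\in(t',t)$. If all products of length $j$ have norm at most
$M\lambda^j$ with $\lambda<1$, then $\|U(t,t')\|\le Me^{-(1-\lambda)(t-t')/h}$.
This proves the claim on stability.

Let $u,v$ be bounded with compact support. Put $u_d(i)=\sqrt h\,u(t_i)$,
$v_d(i)=\sqrt h\,v(t_i)$ and $q_d(i)=q(t_i)$. Then
\[
\langle v_d,Y^{\Sigma^h}(u_d,q_d)\rangle
=h^2\sum_{i>j}v(t_i)^\top C_{q(t_i)}G_{q(t_{i-1})}\cdots G_{q(t_{j+1})}
B_{q(t_j)}u(t_j).
\]
The sum is absolutely integrable, since Poisson variables have all exponential
moments. By the Mecke formula \cite[Theorem 4.4]{LP}, its expectation is
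obtained by integrating the pair $(t_j,t_i)$ against $h^{-2}dt'dt$ and
averaging over the remaining points. It therefore equals
\[
\iint_{t'<t}v(t)^\top C_{q(t)}U(t,t')B_{q(t')}u(t')\,dt'dt
=\langle v,Y^\Sigma(u,q)\rangle .
\]
Also $\mathbb E\|u_d\|^2=\|u\|^2$ and $\mathbb E\|v_d\|^2=\|v\|^2$.
Cauchy--Schwarz gives
$|\langle v,Y^\Sigma(u,q)\rangle|\le\|Y^{\Sigma^h}\|\|u\|\|v\|$, and the claim
follows by density.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sketch}]
We use the following case of \cite[Theorem 3.1 and (2.1)]{KMR}. Let
$\mathcal V$ be a set of complex matrices with radii $d_F$ and $d$ in the
Frobenius and spectral norms. Let
$\Gamma=\int_0^d\sqrt{\log\mathcal N(\mathcal V,\zeta)}\,d\zeta$, where
$\mathcal N$ is the covering number in the spectral norm. For a standard
Gaussian vector $\xi$, with probability at least $9/10$,
\begin{equation}\label{kmr}
\sup_{V\in\mathcal V}\big||V\xi|^2-\|V\|_F^2\big|\le c(\Gamma+d)(\Gamma+d_F).
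\end{equation}

For $x\in(\mathbb C^n)^N$, let $\Delta(x)=\sum_j(|S_jx_j|^2-|x_j|^2)$ and
$|x|_\infty=\max_j|x_j|$. Let $\mathcal X$ consist of the vectors
$(\Psi_j^*\hat a_j+\hat b_j)_j$ with $\hat a\in\mathcal F(\alpha)$ and
$\hat b\in\mathcal F(\beta)$. By polarization and the symmetry of
$\mathcal F(\beta)$, it suffices to prove $\sup_{\mathcal X}|\Delta|\le2\eta$.

Collect the entries of all $\sqrt sS_j$ in $\xi$ and write
$(S_jx_j)_j=V_x\xi$. The matrix $V_x$ is block diagonal, with $s$ copies of
each row $x_j^\top/\sqrt s$. So it is linear in $x$, with $\|V_x\|_F=|x|$ and
$\|V_x\|=|x|_\infty/\sqrt s$. For $\mathcal V=\{V_x:x\in\mathcal X\}$,
Parseval's identity gives $d_F\le2$ and $d\le2/\sqrt s$. The $\Psi_j^*$ are
contractions, so $\zeta$-covers of $\mathcal F(\alpha)$ and $\mathcal F(\beta)$
in $|\cdot|_\infty$ yield a $2\zeta$-cover of $\mathcal X$. We bound the
covering numbers $\mathcal N(\zeta)$ of $\mathcal F(\beta)$ for $\zeta\le1$.
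The same bounds hold for $\mathcal F(\alpha)$.

First, $\mathcal F(\beta)$ is a union of $D^N$ contractive images of a
Euclidean unit ball of dimension at most $Nk$. Hence
\begin{equation}\label{vol}
\log\mathcal N(\zeta)\le N(\log D+k\log(3/\zeta)).
\end{equation}

Second, take a $\frac12$-net $\mathcal W$ of the unit sphere of the input space
with $|\mathcal W|\le5^k$. The unit ball lies in
$2\operatorname{conv}\mathcal W$, and $\sum_t|u_t|\le\sqrt N$. Thus each
$\hat b\in\mathcal F(\beta)$ is a convex combination of $0$ and the at most
$ND5^k$ atoms $(2e^{-i\omega_jt}\beta_qw)_j$, $w\in\mathcal W$. Let $\bar b$ be
the average of $M$ independent samples from this combination. For each $j$,
the variable $|\bar b_j-\hat b_j|$ has mean at most $2/\sqrt M$, and changing
one sample changes it by at most $4/M$. By the bounded differences inequality,
it exceeds $2/\sqrt M+\lambda$ with probability at most $e^{-M\lambda^2/8}$. A
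union bound over $j$ shows that some average satisfies
$|\bar b-\hat b|_\infty\le c\sqrt{\log N/M}$. There are at most $(1+ND5^k)^M$
averages, so
\begin{equation}\label{maurey}
\log\mathcal N(\zeta)\le c\,\zeta^{-2}(k+\log(ND))\log N .
\end{equation}

Use \eqref{vol} for $\zeta\le N^{-1/2}$ and \eqref{maurey} for larger $\zeta$.
Integration gives
\[
\Gamma+d\le c\,s^{-1/2}(k+\log(ND))^{1/2}\log^{3/2}N .
\]
If the constant in the condition on $s$ is large enough, the right side of
\eqref{kmr} is at most $2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trunc}]
Choose coordinates with $\CP=\Q=\Lambda=\diag(\sigma_i)$, and let
$\Pi=\diag(I_r,0)$. The state $\hat x\in\operatorname{Im}\Pi$ of $\Sigma_r$ and
the error $e=x-\hat x$ satisfy
\[
\delta\hat x=\Pi(A_q\hat x+B_qu),\quad
\delta e=A_qe+(I-\Pi)(A_q\hat x+B_qu),\quad y-\hat y=C_qe .
\]
Since $|\Pi A_q\hat x|_\Lambda\le\rho|\hat x|_\Lambda$, the system $\Sigma_r$ is
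quadratically stable. We use this realization with state $\xi=(e,\hat x)$. The
matrix $\mathcal A_q-\mathcal A_1$ annihilates $\xi$ whenever $A_q-A_1$
annihilates both $e$ and $\hat x$. So the switching rank is at most $2k$.

Put $g^2=T\sigma_{r+1}^2$ and $w=\rho^{-1/2}A_q\hat x+B_qu$. By \eqref{gram},
$\Lambda^{-1/2}[\rho^{-1}A_q\Lambda^{1/2},\,B_q]$ is a contraction. Hence
$|w|_{\Lambda^{-1}}^2\le|\hat x|_{\Lambda^{-1}}^2+|u|^2$. From
$|a+b|^2\le\rho^{-1}|a|^2+T|b|^2$ and \eqref{gram},
\begin{align*}
|\rho^{-1/2}A_qe+(I-\Pi)w|_\Lambda^2
&\le\rho^{-2}|A_qe|_\Lambda^2+T|(I-\Pi)w|_\Lambda^2\\
&\le|e|_\Lambda^2-|C_qe|^2+g^2|(I-\Pi)w|_{\Lambda^{-1}}^2 .
\end{align*}
Adding $g^2|\Pi w|_{\Lambda^{-1}}^2$ to both sides proves the claimed inequality
for the squared norm $|e|_\Lambda^2+g^2|\hat x|_{\Lambda^{-1}}^2$. A change of
coordinates makes this norm Euclidean.
\end{proof}

\begin{proof}[Proof of Lemma \ref{loop}]
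By \eqref{contr}, $\|A_q\|\le\rho$ and $\|B_q\|,\|C_q\|\le1$. Write
$A_q-A_1=E_qF_q$ with inner dimension $\max_q\rank(A_q-A_1)$, $\|E_q\|\le1$ and
$\|F_q\|\le2$. Consider the open-loop LSS
\[
\Omega:\quad\delta\xi=A_1\xi+B_qu+E_qw,\qquad(y,z)=(C_q\xi,F_q\xi).
\]
It has a constant state matrix and switching rank at most $2k$. The matrices
$2TI$ and $5TI$ satisfy \eqref{gram} for $\Omega$ with $\sqrt\rho$ in place of
$\rho$. Their memory is at most $2T$ and their singular values are below $4T$.
Let $\eta=\eps/(12T)$. Proposition \ref{const}, with $r=0$ and accuracy
$\eta/(4T)$, gives an LSS $\hat\Omega$ of the claimed order with
$\|Y^\Omega-Y^{\hat\Omega}\|\le\eta$. Let $\hat\Sigma$ be $\hat\Omega$ with the
loop $w=\hat z$ closed. It is an LSS because $\hat\Omega$ has no feedthrough.

The following estimates hold on every finite horizon, for every switching
signal and zero initial states. If $\delta x=A_qx+B_qu$, then \eqref{contr}
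gives $|\delta x|^2\le\rho^2|x|^2+|u|^2$. If $\delta\zeta=A_q\zeta+e$, it gives
$|\delta\zeta|\le\rho|\zeta|+|e|$ and
\[
|\delta\zeta|^2\le\rho^{-1}|A_q\zeta|^2+T|e|^2
\le|\zeta|^2-|C_q\zeta|^2+T|e|^2 .
\]
Consequently,
\begin{equation}\label{est}
\|x\|\le\sqrt T\|u\|,\qquad\|\zeta\|\le T\|e\|,\qquad
\|C_q\zeta\|\le\sqrt T\|e\| .
\end{equation}

Run $\hat\Sigma$ with input $u$, and feed $u$ and the resulting $w$ into
$\Omega$. Let $d=(d_y,d_z)=(\hat y-C_q\xi,\,w-F_q\xi)$. By causality,
$\|d\|\le\eta(\|u\|+\|w\|)$. Moreover, $\delta\xi=A_q\xi+B_qu+E_qd_z$. So
$\xi=x+\zeta$, where $x$ is the state of $\Sigma$ and $\zeta$ is driven by
$e=E_qd_z$. By \eqref{est},
\[
\|w\|\le2\sqrt T\|u\|+3T\|d\|,\qquad
\|d\|\le3\eta\sqrt T\|u\|+3\eta T\|d\| .
\]
Since $3\eta T\le\frac12$, we get $\|d\|\le6\eta\sqrt T\|u\|$. Therefore
\[
\|\hat y-C_qx\|=\|d_y+C_q\zeta\|\le2\sqrt T\|d\|\le\eps\|u\| .
\]

For stability, take $u=0$ and start $\hat\Sigma$ at $\hat x(0)$, keeping
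$\xi(0)=0$. This adds to $d$ the free response of $\hat\Omega$, whose norm is at
most $M_1|\hat x(0)|$ with $M_1$ independent of the switching. The same
estimates give $\|w\|\le6TM_1|\hat x(0)|$. As $\hat\Omega$ has a constant stable
state matrix, $\sum_t|\hat x(t)|^2\le M_2|\hat x(0)|^2$ for some $M_2$, again
independent of the switching. Applied from time $t$ onward, this shows that the
tail sums $Z_t=\sum_{t'\ge t}|\hat x(t')|^2$ satisfy
$Z_{t+1}\le(1-1/M_2)Z_t$. Hence $\hat\Sigma$ is stable.
\end{proof}

\end{document}
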